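# Multiplicative Bounds for Entropy Estimation Via Block Sorting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how the block-sorting entropy estimator compares with Lempel–Ziv incremental parsing (LZ78) on an individual string, in ratio rather than in difference. For a fixed finite alphabet, we show that every parsing induces a segmentation of the Burrows–Wheeler transform (BWT) whose empirical entropy is at most the cost of the parsing plus an explicit remainder. If LZ78 produces $c$ phrases on a string of length $n$, a two-part BWT code therefore uses $O(c\log c)$ bits, and at most $(1+o(1))c\log c$ bits when $c=n^{1-o(1)}$. The estimator with uniform segments of length $w$ obeys the corresponding bounds if $w=o(\log n)$, and the second bound fails otherwise. With $w=\lceil n^\gamma\rceil$, $0<\gamma<1$, its relative error vanishes for hidden Markov sources with $n^{o(1)}$ states and self-information at least $n^{-o(1)}$ per symbol. No positive power of $n$ can replace this bound on the number of states.**

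***Index Terms*—Block sorting, Burrows–Wheeler transform (BWT), entropy estimation, hidden Markov source, individual sequence, Lempel–Ziv parsing.**

## I. Introduction

Cai, Kulkarni, and Verdú [1] estimate entropy by applying the BWT [2] to the reversed data, cutting the output into segments, and averaging their empirical entropies. They prove consistency for stationary ergodic sources with segments of length $n^\gamma$. In their simulations the method outperforms a Lempel–Ziv match-length estimator [3]. This suggests a question that needs no source model. How far above the rate of a dictionary method can the block-sorting estimate lie on a given string, and how does the answer depend on the segment length? We take LZ78 [4] as the dictionary method. We measure the excess as a ratio, because an additive $o(1)$ bound says nothing about data whose rate is small.

Most analyses of BWT codes use a finite-memory source or the $k$th-order empirical entropy as a benchmark [5]–[9]. LZ78 has been compared with the same benchmarks [10], [11]. A common upper bound does not order the two methods, and LZ78 can beat every fixed order $k$ by a constant per symbol [12].

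The closest direct comparison that we know is due to Kempa and Kociumaka [13]. Their theorem implies that a string with $c$ LZ78 phrases has $O(c\log^2n)$ runs in its BWT. Run-length coding is therefore within a factor $O(\log^2 n)$ of LZ78. In the opposite direction, Jordon and Moser [14] give a sequence that unbounded context modeling compresses and LZ78 does not. Dictionary codes can also be rewritten as symbolwise models [15], [16]. Those models use the position of the last phrase boundary, which the BWT does not supply.

For a hidden Markov source with state set $S$, prediction from $k$ past symbols loses about $(\log|S|)/k$ bits per symbol at most [17]. With $k$ of order $\log n$, this gives no relative guarantee once the entropy falls below $(\log|S|)/\log n$.

Our main result, Theorem 1, bounds the price of not knowing the phrase boundaries. For LZ78 it reduces the factor $O(\log^2n)$ to a constant, and to $1+o(1)$ when $c=n^{1-o(1)}$. It also locates the critical length of uniform segments at $\log n$, and it gives a relative-error bound for the original estimator of [1].

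Throughout, $\chi$ is a fixed alphabet with $2\le|\chi|<\infty$, logarithms are to base 2, and $z=z_1\cdots z_n$ with $n\ge2$. Implied constants depend only on $|\chi|$ and, where they occur, on the fixed parameters $\gamma$ and $\alpha$. Each LZ78 phrase is the shortest prefix of the remaining text that is not an earlier phrase; the last phrase may be a repeat. For the LZ78 phrase count $c$, put

$$\rho=\frac{c\log c}{n},\qquad \theta=\frac{\log c}{\log n}.$$

The LZ78 code has length $c\log c+O(c)$, and $c=O(n/\log n)$ [4]. The $i$th phrase has length at most $i$, so $n\le c^2$ and $1/2\le\theta\le1$.

Section II describes the estimator and its segmentations. Section III proves the bounds for the estimator, and Section IV treats compression. Section V gives examples. The two converse statements are proved in the appendices.

## II. Algorithm

### A. The Burrows–Wheeler Transform

Read indices modulo $n$. To position $t$ attach the row $z_{t-1}z_{t-2}\cdots z_{t-n}$, whose last symbol is $z_t$. Sort the rows lexicographically and output their last symbols. This is the BWT of the reversed string. The output and one row index determine $z$ [2].

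A word $v$ with $|v|<n$ *precedes* $t$ if $z_{t-|v|}\cdots z_{t-1}=v$. The rows of the positions that $v$ precedes form an interval $J(v)$ of the sorted table.

### B. The Estimator and Its Code

Let $\mathcal P$ cut the output into $T$ segments of lengths $n_j$, and let $N_j(a)$ count the symbol $a$ in segment $j$. The entropy estimate is $F(\mathcal P)/n$, where

$$F(\mathcal P)=\sum_{j=1}^T\sum_{a\in\chi}N_j(a)\log\frac{n_j}{N_j(a)}.$$

We use three elementary facts.

- **(F1)** If the distributions $Q_t$ on $\chi$ are constant on each segment, then $F(\mathcal P)\le\sum_t\log(1/Q_t(z_t))$.
- **(F2)** Adding cuts does not increase $F$.
- **(F3)** If the segments of $\mathcal P'$ that are split by $\mathcal P$ have total length $B$, then $F(\mathcal P')\le F(\mathcal P)+B\log|\chi|$.

The first is the nonnegativity of divergence, and the second follows from it. For the third, apply (F1) to $\mathcal P'$. Use the uniform distribution on the split segments and the empirical distributions of $\mathcal P$ elsewhere.

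A segmentation also defines a two-part code, in the spirit of [8], [18]. Send the row index. Then, for each segment, send its length in the Elias gamma code, $|\chi|-1$ of its symbol counts, and its index within its type class. Beyond its contribution to $F$, segment $j$ costs at most $(|\chi|+1)\log(2n_j)$ bits. Let $L(z)$ be the length of the shortest such description over all segmentations. For given $n$ this is a prefix code. By concavity, every $\mathcal P$ satisfies

$$L(z)\le F(\mathcal P)+(|\chi|+1)\,T\log\frac{2n}{T}+\lceil\log n\rceil. \tag{1}$$

As in [1], [19], Kraft's inequality gives, for every law $q$ on $\chi^n$,

$$\Pr\left[L(Z^n)<\log\frac1{q(Z^n)}-2\log n\right]\le n^{-2}. \tag{2}$$

### C. Approaches to Segmentation

*1) Uniform Segmentation:* For $1\le w\le n$, cut after the rows $w,2w,\ldots$. We write $\hat H_w$ for the resulting estimate. If $w\to\infty$, then (1) shows that $\hat H_w+o(1)$ is an achievable compression rate.

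*2) Segmentation Induced by a Parsing:* Let $z=u_1\cdots u_c$ be any parsing into nonempty phrases. Let $\mathcal D$ be the set of their proper prefixes, including the empty word $\varnothing$. Cut the output at both ends of $J(v)$ for each $v\in\mathcal D$. The resulting segmentation $\mathcal P_{\mathcal D}$ has fewer than $2|\mathcal D|$ segments. The set

$$A_t=\{v\in\mathcal D: v\text{ precedes }t\}$$

is constant on each segment. Its longest member is the state of the Aho–Corasick automaton [20] of $\mathcal D$.

Let $v_t\in A_t$ be the part of the current phrase that comes before $z_t$, and let $m(v)=|\{t:v_t=v\}|$. Then $m(\varnothing)=c$ and $m(v)\ge1$ on $\mathcal D$. For $va\in\mathcal D$,

$$m(va)\le m(v,a):=|\{t:v_t=v,\ z_t=a\}|. \tag{3}$$

## III. Performance Analysis

### A. Segmentation Induced by a Parsing

A dictionary model predicts $z_t$ from $v_t$. A segment reveals only the set $A_t$ of candidates for $v_t$. We therefore mix the predictions of all candidates, as with the specialists of [21]. The weights cannot be updated online, since they must depend on $A_t$ alone.

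Instead we give each word one fixed weight, chosen so that the word receives at most a constant multiple of its true share of the positions. This is a capacity-constrained scaling of the kind used in proportional allocation [22]. The main point is that the candidates at each position are nested suffixes, which keeps the weight of the empty word from being too small.

*Lemma 1:* For every parsing and every $\kappa>1$, there is a function $y:\mathcal D\to[0,\infty)$ such that the quantities

$$\psi(v)=2^{-y(v)},\qquad W_t=\sum_{v\in A_t}\psi(v),\qquad \mu(v)=\sum_{t:\,v\in A_t}\frac{\psi(v)}{W_t}$$

satisfy

$$\mu(v)\le\kappa m(v),\quad\text{with equality whenever }y(v)>0, \tag{4}$$

and

$$y(\varnothing)\le\frac{\kappa}{\kappa-1}\log\frac nc. \tag{5}$$

*Proof:* Minimize

$$\Phi(y)=\sum_t\log W_t+\kappa\sum_v m(v)y(v)$$

over $y\ge0$. Since $\log W_t\ge-y(v_t)$, we have $\Phi(y)\ge(\kappa-1)\sum_vm(v)y(v)$, so the minimum is attained. The partial derivative in $y(v)$ is $\kappa m(v)-\mu(v)$. The first-order conditions are exactly (4).

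To prove (5), let $\sigma(v)$ be the total weight of the suffixes of $v$ that belong to $\mathcal D$, including $v$ and $\varnothing$. Then $\sigma(v_t)\le W_t$. For $0<x\le1$, define

$$M(x)=|\{t:\sigma(v_t)\le x\}|,\qquad G(x)=\sum_t\min\left\{1,\frac{x}{\sigma(v_t)}\right\}.$$

Fix $x<1$ and let $B_x=\{v\in\mathcal D:\sigma(v)\le x\}$. Every $v\in B_x$ has $\psi(v)<1$, so $\mu(v)=\kappa m(v)$. The members of $A_t\cap B_x$ are all suffixes of the longest among them, so their total weight is at most $x$. Hence

$$\kappa M(x)=\sum_{v\in B_x}\mu(v)\le\sum_t\min\left\{1,\frac x{W_t}\right\}\le G(x).$$

The function $G$ is positive, continuous, and piecewise linear. Away from its breakpoints,

$$xG'(x)=G(x)-M(x)\ge(1-1/\kappa)\,G(x).$$

Integrate from $x_0=\psi(\varnothing)=\sigma(\varnothing)$ to 1. Since $G(x_0)\ge M(x_0)\ge c$ and $G(1)\le n$, we obtain

$$(1-1/\kappa)\,y(\varnothing)\le\log\frac{G(1)}{G(x_0)}\le\log\frac nc. \qquad\square$$

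*Theorem 1:* Take any parsing of $z$ into $c$ phrases and any distributions $P(\cdot|v)$ on $\chi$, $v\in\mathcal D$. Let

$$\Lambda=\sum_t\log\frac1{P(z_t|v_t)}.$$

Then

$$\sqrt{F(\mathcal P_{\mathcal D})}\le\sqrt{\Lambda+c\log\frac{4|\chi|n}{c}}+\sqrt{c\log\frac nc}. \tag{6}$$

*Proof:* Assume $\Lambda<\infty$. Fix $\kappa>1$ and take the weights of Lemma 1. Put $P'(a|\varnothing)=P(a|\varnothing)/2$, and $P'(a|v)=P(a|v)$ for $v\ne\varnothing$. Define the distribution

$$Q_t(a)=\frac1{W_t}\left[\frac{\psi(\varnothing)}{2|\chi|}+\sum_{v\in A_t}\psi(v)P'(a|v)\right].$$

It depends on $t$ only through $A_t$, so (F1) applies. Next define positive numbers

$$\phi(\varnothing)=\frac1{2|\chi|},\qquad \phi(va)=\frac{\psi(v)P'(a|v)}{\psi(va)}\quad(va\in\mathcal D).$$

Since $\mathcal D$ is closed under taking prefixes, every nonempty word of $A_{t+1}$ has the form $vz_t$ with $v\in A_t$. Therefore

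$$W_tQ_t(z_t)\ge\sum_{u\in A_{t+1}}\psi(u)\phi(u).$$

Jensen's inequality, with the weights $\psi(u)/W_{t+1}$, gives

$$\log\frac1{Q_t(z_t)}\le\log\frac{W_t}{W_{t+1}}+\sum_{u\in A_{t+1}}\frac{\psi(u)}{W_{t+1}}\log\frac1{\phi(u)}.$$

When we sum over $t$ modulo $n$, the first terms on the right cancel. Thus

$$F(\mathcal P_{\mathcal D})\le\mu(\varnothing)\log(2|\chi|)+\sum_{va\in\mathcal D}\mu(va)\left[\log\frac1{P'(a|v)}+y(v)\right]-\sum_{u\ne\varnothing}\mu(u)y(u).$$

The bracket is nonnegative. By (3) and (4), the middle sum is at most

$$\kappa\sum_t\left[\log\frac1{P'(z_t|v_t)}+y(v_t)\right]=\kappa\left[\Lambda+c+\sum_vm(v)y(v)\right].$$

By the equality case of (4), the last sum equals $\kappa\sum_{u\ne\varnothing}m(u)y(u)$. All the terms in $y$ cancel except that of the empty word. Since also $\mu(\varnothing)\le\kappa c$,

$$F(\mathcal P_{\mathcal D})\le\kappa\left[\Lambda+c\log(4|\chi|)+c\,y(\varnothing)\right].$$

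Write $X=\Lambda+c\log(4|\chi|)$, $Y=c\log(n/c)$, and $\kappa=1+\epsilon$. By (5),

$$F(\mathcal P_{\mathcal D})\le X+2Y+\epsilon(X+Y)+Y/\epsilon.$$

The infimum over $\epsilon>0$ is $(\sqrt{X+Y}+\sqrt Y)^2$, which is (6). □

The weights are needed only in the proof. The segmentation depends on the parsing alone.

### B. Uniform Segmentation for Individual Strings

We now apply Theorem 1 to LZ78. Let

$$\Gamma(\theta)=\frac{(1+\sqrt{1-\theta})^2}{\theta}.$$

This function decreases from $3+2\sqrt2$ at $\theta=1/2$ to $1$ at $\theta=1$.

*Theorem 2:*

a) For every string and every $1\le w\le n$,

$$\hat H_w\le\left[\Gamma(\theta)+O\left(\frac w{\log n}\right)\right]\rho. \tag{7}$$

b) Fix $0<\alpha\le1$. For all large $n$ there is a binary string with $c=\Theta(n/\log n)$ such that $\hat H_w\ge\rho+\alpha/1500$ for all $\alpha\log n\le w\le n$.

Consequently, $\hat H_{w(n)}\le(1+o(1))\rho$ holds for every sequence of strings with $c=n^{1-o(1)}$ if and only if $w(n)=o(\log n)$.

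*Proof:* A nonempty proper prefix of an LZ78 phrase is an earlier phrase, so $|\mathcal D|\le c$. Choose $P(a|v)=m(v,a)/m(v)$. By (3), the product of these probabilities along one phrase telescopes to at least $1/m(\varnothing)=1/c$. Thus $\Lambda\le c\log c$, and Theorem 1 yields

$$F(\mathcal P_{\mathcal D})\le c\left(\sqrt{\log(4|\chi|n)}+\sqrt{\log(n/c)}\right)^2=\left[\Gamma(\theta)+O\left(\frac1{\log n}\right)\right]c\log c. \tag{8}$$

Fewer than $2c$ uniform segments are split by $\mathcal P_{\mathcal D}$. By (F3),

$$n\hat H_w\le F(\mathcal P_{\mathcal D})+2cw\log|\chi|.$$

Since $\log c\ge\frac12\log n$, this proves a). Part b) is proved in Appendix A. The last assertion follows from a) and b), because $\rho=O(1)$. □

### C. Uniform Segmentation for Hidden Markov Sources

The segments of length $n^\gamma$ used in [1] are too long for Theorem 2. They are short enough for a smaller dictionary, which we build from the source as in Tunstall coding [23].

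A hidden Markov source is specified by a finite state set $S$, an initial distribution, and a kernel $q(a,s'|s)$. We assume neither stationarity nor mixing, and the source may depend on $n$. The quantity to be estimated is

$$H_n=\frac1n\log\frac1{q(Z^n)}.$$

For a fixed stationary ergodic source, $H_n$ converges to the entropy rate.

*Theorem 3:* Fix $0<\gamma<1$ and let $w=\lceil n^\gamma\rceil$.

a) Let $\ell\ge2$ be an integer with $|S|\ell\le n^{\min(\gamma,1-\gamma)/6}$. With probability at least $1-n^{-2}$,

$$|\hat H_w-H_n|=O\left(\sqrt{\frac{\log(|S|\ell)}{\log n}}\;H_n+\frac{\log n}{\ell}\right). \tag{9}$$

In particular, suppose that $|S|=n^{o(1)}$ and $\Pr[H_n\ge\eta_n]\to1$ for some positive $\eta_n=n^{-o(1)}$. Then $\hat H_w/H_n\to1$ in probability.

b) For every $\alpha>0$ there are binary hidden Markov sources with at most $n^\alpha$ states, and a constant $0<h<1$, such that $H_n\to h$ and $\hat H_w\to1$ in probability.

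*Proof:* Fix $z$ with $q(z)>0$, and put $I=\log(1/q(z))$. Let $q(u|s)$ be the probability of emitting $u$ from state $s$, and define

$$\pi(u)=\frac1{|S|}\sum_sq(u|s),\qquad b=\frac{1-\gamma}2\log n.$$

Parse $z$ from left to right. End a phrase $u$ as soon as $\pi(u)<2^{-b}$, or $|u|=\ell$, or the string is exhausted. Let $c$ now denote the number of these phrases. At most $2^b$ words of any one length have $\pi\ge2^{-b}$. Therefore

$$|\mathcal D|\le\ell2^b,\qquad n/c\le\ell.$$

Take $P(a|v)=\pi(va)/\pi(v)$. Since

$$q(z)\le\prod_i\max_sq(u_i|s)\le\prod_i\bigl(|S|\,\pi(u_i)\bigr),$$

we have $\Lambda\le I+c\log|S|$. At most $\Lambda/b$ phrases end for the first reason, so $c\le\Lambda/b+2n/\ell$. The hypothesis gives $\log|S|\le b/3$, and hence

$$c\le\frac{3I}{2b}+\frac{3n}\ell.$$

Put $Y=c\log(4|\chi||S|\ell)$ and $\epsilon^2=\log(|S|\ell)/\log n\le1$. Then $Y=O\bigl(\epsilon^2(I+n\ell^{-1}\log n)\bigr)$. By Theorem 1,

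$$F(\mathcal P_{\mathcal D})\le\left(\sqrt{I+Y}+\sqrt Y\right)^2\le I+2\sqrt{IY}+4Y\le I+O\left(\epsilon I+\frac{n\log n}\ell\right).$$

By (F3), passing to the uniform segmentation adds $O(\ell2^bw)$. This is $O(n/\ell)$, because $\ell^2\le n^{(1-\gamma)/3}$. The upper bound in (9) therefore holds for every $z$ with $q(z)>0$.

For the lower bound, (1) and (2) show that, with probability at least $1-n^{-2}$,

$$nH_n\le n\hat H_w+O\left(\frac nw\log n\right).$$

Since $w\ge\ell$, (9) follows. For the statement about ratios, assume without loss that $\eta_n\le1$ and take $\ell=\lceil(\log n)^2/\eta_n\rceil$. Part b) is proved in Appendix B. □

## IV. Connections to Data Compression

The estimate $\hat H_w$ omits the cost of describing the segments, which matters on highly compressible strings. The next bound includes that cost.

*Theorem 4:* For every string,

$$L(z)\le\left[\Gamma(\theta)+2(|\chi|+1)\frac{1-\theta}\theta+O\left(\frac1{\log n}\right)\right]c\log c,$$

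where $c$ is the LZ78 phrase count. Thus $L(z)\le(2|\chi|+8)\,c\log c$ for all strings of sufficiently large length, and $L(z)\le(1+o(1))\,c\log c$ when $c=n^{1-o(1)}$.

*Proof:* Apply (1) to the segmentation induced by LZ78, which has $T<2c$ segments. The function $T\log(2n/T)$ increases for $T\le2n/e$, and $c\le n/e$ for large $n$. The middle term of (1) is therefore at most

$$2(|\chi|+1)\,c\log\frac nc=2(|\chi|+1)\frac{1-\theta}\theta\,c\log c.$$

The last term of (1) is $O(\log c)$, and $c\ge\sqrt n$. Now use (8). Small $n$ are absorbed in the implied constant. □

The code can be computed without LZ78. Its length is additive over segments, so dynamic programming finds an optimal segmentation with $O(n^2)$ evaluations of segment costs.

We do not know the best constants in (7) and Theorem 4 when $\theta<1$. Nor do we know whether the lower limit on $H_n$ in Theorem 3 can be relaxed to a negative power of $n$.

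## V. Examples

*1) Repeated de Bruijn Words:* Let $x$ be a binary de Bruijn word of order $k$, and let $z=x^m$. For each word $v$ of length $k-1$, the output on $J(v)$ is $0^m1^m$ or $1^m0^m$. By (F3), $\hat H_w=O(w/m)$.

An LZ78 phrase of length $k+j$ requires $j+1$ phrases that begin with the same $k$ symbols. These symbols occur at most $m$ times, so $c\ge n/(k+m)$. If $w=o(m)$ and $m=o(k)$, then $\hat H_w\to0$ while $\rho\ge1-o(1)$. Hence (7) has no reverse inequality. A related construction appears in [14].

Now take $m=2$. The numbers of zeros and ones in any segment differ by at most 4, so $F(\mathcal P)\ge n-4T$. Every segmentation with $o(n)$ segments gives an estimate tending to 1. LZ77 [24] with an unbounded window needs at most $(1/2+o(1))n$ bits on this string. The leading constant one in Theorem 2 therefore does not extend to LZ77.

*2) The LZ78 Source:* Sagan, Dembo, Ho, and Weissman [12] study a nonstationary source that attaches an independent random distribution $\Theta$ to each node of a growing LZ78 tree. Suppose that the law of $\Theta$ has full support. They prove that $\rho$ and $-n^{-1}\log q(Z^n)$ both converge almost surely to $\mathbb E[H(\Theta)]$. The best finite-state rate is the larger number $H(\mathbb E\Theta)$.

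Let $w\to\infty$ with $w=o(\log n)$. Theorem 2 bounds $\hat H_w$ from above, while (1), (2), and the Borel–Cantelli lemma bound it from below. Hence $\hat H_w\to\mathbb E[H(\Theta)]$ almost surely.

## Appendix A

We prove Theorem 2b). The idea is to construct strings on which LZ78 is essentially optimal and whose BWT has many transitions that no uniform grid can follow.

*The strings.* Let $r=\lceil\sqrt k\rceil$. For $x\in\{0,1\}^k$, form $\tilde x$ by cutting $x$ into groups of $r$ bits, the last possibly shorter, and writing $010$ before each group and after the last. Its length is $K=k+O(\sqrt k)$. It begins and ends with 0, and its runs have length at most $r+2$. Put

$$U(x)=0^{r+3}\,\tilde x\,1^{r+3}\,\tilde x.$$

In round $j=1,\ldots,2K+2r+6$, list each distinct length-$j$ prefix of the words $U(x)$ once, in any order. Concatenate the rounds. The listed words are exactly the LZ78 phrases.

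The last $K+r+4$ rounds have $2^k$ words each, and the earlier rounds have $O(2^k)$ words in total. The total length is $(3/2+o(1))k^22^k$. Given $n$, choose the largest $k$ for which this length is at most $n$, and pad with zeros. Padding adds $O(\sqrt n)$ phrases. For large $n$,

$$k^22^k\le n\le4k^22^k,\qquad c=(1+o(1))k2^k.$$

Varying the orders produces at least $(2^k!)^k$ distinct strings. By Kraft's inequality, one of them satisfies

$$L(z)\ge k\log(2^k!)\ge c\log c-o(n). \tag{10}$$

Fix this string.

*Transitions in the output.* Call $i$ admissible if the bits $i-1,i,i+1$ lie in one group. There are $k-O(\sqrt k)$ admissible indices. For such an $i$ and any $x$ with $x_{i-1}=1$, write

$$\tilde x=p\,x_ix_{i+1}\,s,\qquad \omega=s\,1^{r+3}\,p.$$

Each admissible $i$ gives $2^{k-3}$ words $\omega$.

The block $1^{r+3}$ occurs in $z$ only as the middle marker of a phrase. An occurrence of $\omega$ cannot extend past the end of that phrase. If it did, the next phrase would begin with $0^{r+3}$, and a nonempty suffix of $p$ would either consist of zeros or contain $0^{r+3}$. Both are impossible, since $p$ ends in 1 and has no such run.

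The phrase is therefore a prefix of $U(x')$, where $x'$ agrees with $x$ outside the positions $i$ and $i+1$. Each of the four choices of $x'$ contributes $g=|s|+3$ occurrences. The following symbol is $x'_i$, except in the one round where the phrase ends with $\omega$, when it is 0.

The rows of $J(\omega)$ are sorted first by $x'_{i+1}$ and then by $x'_i$. The output on $J(\omega)$ is thus

$$0^g\,1^g\,0^g\,1^g,$$

with one symbol of each run of ones replaced by 0. The position at which an occurrence ends determines $i$ and $\omega$, so these intervals are disjoint. Different indices $i$ give different values $g\le2k$.

*Misalignment.* Let $w\ge\alpha\log n\ge\alpha k$, and put $d=\lfloor\alpha k/40\rfloor$. The number of integers in $[0,2k]$ at distance less than $2d$ from $w\mathbb Z$ is at most

$$4d\,(2/\alpha+2)\le2k/5.$$

So at least $k/2$ admissible indices have $\operatorname{dist}(g,w\mathbb Z)\ge2d$, and in particular $g\ge2d$.

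For each $\omega$ belonging to such an index, the first two transitions in $J(\omega)$ are $g$ apart. At least one of them is therefore at distance at least $d$ from $w\mathbb Z$. The window of $2d$ symbols centered there lies inside $J(\omega)$ and inside one uniform segment. Up to one exceptional symbol, it reads $0^d1^d$ or $1^d0^d$. We obtain between $k2^{k-4}$ and $k2^{k-3}$ disjoint windows.

Refine the uniform segmentation by cutting at the ends of the windows. By (F2), this does not increase $F$. Then cut at their centers, and call the result $\mathcal P$. Each of these last cuts decreases $F$ by $2d-O(\log d)$. Since $\mathcal P$ has $O(n/\log n)$ segments, (1) gives $F(\mathcal P)\ge L(z)-o(n)$. Together with (10), this yields

$$n\hat H_w\ge c\log c+\frac\alpha{320}k^22^k-o(n)\ge c\log c+\frac{\alpha n}{1500}$$

for large $n$, uniformly in $w$. □

## Appendix B

We prove Theorem 3b). We may assume $\alpha\le1/2$. Choose a prime $N\in[n^\alpha/2,n^\alpha]$, and choose $\delta\in(0,1)$ with $1+\delta^2=2^{\alpha/2}$. For a binary word $x$ indexed by $\mathbb Z_N$, let

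$$Z_t=x_{t\bmod N}\oplus V_t,$$

where the $V_t$ are independent Bernoulli variables with parameter $(1-\delta)/2$. This source has $N$ states. By the law of large numbers, $H_n$ converges in probability to the entropy $h\in(0,1)$ of $V_t$.

Let $k=\lfloor(1-\gamma/2)\log n\rfloor$, and let $\hat p$ be the cyclic empirical distribution of the $k$-blocks of $Z^n$. Choose $x$ uniformly at random. Consider two windows of length $k$ that start at $t\ne t'$ and do not wrap around.

If $t\not\equiv t'\pmod N$, the pairs $\{t+i,t'+i\}$, $0\le i<k$, are fewer than $N$ edges of an $N$-cycle on $\mathbb Z_N$. The bits $x_{t+i}\oplus x_{t'+i}$ are then independent and uniform, so the windows agree with probability $2^{-k}$.

If $t\equiv t'\pmod N$, the windows are disjoint and agree with probability

$$\left(\frac{1+\delta^2}2\right)^k\le2^{-k}n^{\alpha/2}.$$

Such pairs make up at most a fraction $1/N$ of all pairs. Pairs with $t=t'$ or with a wrapping window make up a fraction $O(k/n)=o(2^{-k})$. Consequently

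$$\mathbb E\sum_u\hat p(u)^2\le(1+o(1))2^{-k}.$$

Fix an $x$ for which this bound holds. Since $2^k\sum_u\hat p(u)^2\ge1$ always, this quantity tends to 1 in probability. Therefore

$$H(\hat p)\ge-\log\sum_u\hat p(u)^2\ge k-o(1)$$

in probability. Let $\mathcal P$ consist of the intervals $J(v)$ with $|v|=k-1$. The $(k-1)$-block marginal of $\hat p$ has entropy at most $k-1$, so $F(\mathcal P)/n\ge1-o(1)$.

At most $n/w$ segments of $\mathcal P$ are split by the uniform segmentation. By the Cauchy–Schwarz inequality, the fraction of rows that they contain is at most

$$\left(\frac{2n}w\sum_u\hat p(u)^2\right)^{1/2},$$

which is $O(n^{-\gamma/4})$ with probability tending to 1. By (F3), $\hat H_w\ge1-o(1)$ in probability. The string is binary, so $\hat H_w\le1$. □
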